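# Complete Segregation in the Iterated Flip Schelling Process on Random Geometric Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Flip Schelling Process (FSP), agents on a graph start with independent fair types and simultaneously adopt the majority type of their neighbors. Bläsius, Friedrich, Krejca and Molitor proved that one round makes an expected fraction of at least $1/2+c$ of the edges of a random geometric graph monochrome. We study repeated rounds, assuming that the expected degree $\bar\delta$ tends to infinity and is $o(n)$.

1. On two-dimensional random geometric graphs, segregation becomes complete. After a number of rounds that depends only on $\varepsilon$, the expected fraction of monochrome edges is at least $1-\varepsilon$, and it stays so forever. At that time, each type still holds half of the agents.
2. If the connection probability decays like $\mathrm{dist}^{-d-s}$ in dimension $d\ge1$, with $0<s\le 1$, then the expected fraction of bichromatic edges after $t$ rounds is at most $t^{-s/(1+s)}$, up to logarithmic factors and an error that vanishes as $n\to\infty$. The exponent is optimal.

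On Erdős–Rényi graphs of degree $n^{o(1)}$, the expected fraction remains $1/2+o(1)$ after any fixed number of rounds.

## 1 Introduction

Schelling [1] proposed that mild individual preferences suffice to separate a city into homogeneous districts. Rigorous work has confirmed this in several regimes. On a ring, the districts remain small [2]. On a two-dimensional grid, they become very large for various intolerance thresholds different from $1/2$ [3, 4, 5]. The threshold $1/2$, at which agents simply follow the local majority, is less well understood. Holden and Sheffield [6] constructed a scaling limit for it, and Omidvar and Franceschetti [5] list its two-dimensional case as open.

Bläsius, Friedrich, Krejca and Molitor [7] studied one simultaneous majority update, the *Flip Schelling Process* (FSP), to find out how the underlying graph affects segregation. For expected degree $2\le\bar\delta=o(\sqrt n)$, they showed that the expected fraction of monochrome edges is at least $1/2+c$ on random geometric graphs, and at most $1/2+o(1)$ on Erdős–Rényi graphs. This leaves open whether geometry merely causes a bias or actually leads to a segregated city when the agents keep updating.

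We prove the latter whenever $\bar\delta\to\infty$ and $\bar\delta=o(n)$. On the graphs of [7], a bounded number of rounds makes all but an $\varepsilon$-fraction of the edges monochrome in expectation, cf. Theorem 4. For geometric graphs with sufficiently heavy-tailed edge lengths, we also determine the optimal exponent of the rate, in every dimension, cf. Theorem 11. Sparse Erdős–Rényi graphs show no segregation within a bounded number of rounds, cf. Theorem 16. Denser ones reach unanimity [8], whereas both types keep half of the population at the times we consider.

For large degrees, the process becomes the threshold dynamics of Merriman, Bence and Osher [9], started from white noise. Our results say that this dynamics coarsens. The exponent in Theorem 11 corresponds to the growth law that Bray and Rutenberg [10] predicted for long-range systems. The method of Kohn and Otto [11] bounds coarsening only in the opposite direction. Indeed, stripes and other equilibria never coarsen, so a proof has to use the random start. Stable boundaries between the types in geometric networks were studied by Bierwirth and Lengler [12].

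Both proofs compare the process with a copy whose initial state is slightly biased. The copies are ordered and have almost the same law, so they stay close. Hence the process cannot remain in a state that drives them apart. This is a quantitative form of the principle that monotone systems typically avoid unstable states [13]. With long edges, every excess of boundary drives the copies apart. This is inspired by the perimeter estimate of Cinti, Serra and Valdinoci [14] for stable nonlocal minimal surfaces; see also Cameron [15]. Without long edges, the argument leaves parallel stripes, which are stable. We exclude them by combining a div–curl argument [16] with positive association.

Our results concern simultaneous updates and growing degrees. The number of rounds in Theorem 4 comes from a compactness argument and is not explicit.

## 2 Model and Preliminaries

We place $n$ vertices independently and uniformly on the $d$-dimensional unit torus. Two vertices with shortest displacement $z$ are joined independently with probability $K(z/r)$. We consider two choices of $K$.

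- In the *disk model*, $d=2$ and $K$ is the indicator of the unit disk. This is the graph $\mathcal G(n,r)$ of [7].
- In the *power-law model*, $K(z)=(1+|z|)^{-d-s}$ with $s>0$.

For both models we assume that the expected degree satisfies
$$\bar\delta\to\infty\quad\text{and}\quad\bar\delta=o(n),\tag{1}$$
that is, $nr^d\to\infty$ and $r\to0$.

The initial types $\sigma_0(v)\in\{\pm1\}$ are independent and fair. In round $t$, every vertex takes the majority type $\sigma_t(v)$ of its neighbors under $\sigma_{t-1}$, with ties decided by a fresh fair coin. Let $Y_t$ be the fraction of edges that are *bichromatic*, i.e., not monochrome, after round $t$.

We write $B(x,\rho)$ for open balls, $B(x)=B(x,1)$, $B_\rho=B(0,\rho)$ and $\|K\|=\int K$. We set $\operatorname{sgn}0=-1$. Positive constants $c,C$ may change from line to line.

We denote the total variation measure of a function $v$ by $|Dv|$. We use the standard facts on functions of bounded variation (BV): compactness, lower semicontinuity, the coarea formula, the relative isoperimetric inequality, and the existence of tangents on the reduced boundary [17]. We also use the following three results.

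- **(F1)** A set that occupies half of the unit disk has boundary length at least $2$ inside the disk, with equality only for half-disks [18].
- **(F2)** Adding $g\in L^2$ to white noise gives an equivalent law at total variation distance at most $\|g\|_2/2$ (Cameron–Martin).
- **(F3)** Jointly Gaussian variables with non-negative covariances are *associated*: bounded increasing functions of them are non-negatively correlated [19].

### 2.1 Useful Technical Lemmas

Let $f$ be the continuous version of the convolution of $K$ with white noise on $\mathbb R^d$. Let $N$ be an independent centered normal variable of variance $\int K(1-K)$. The *limit process* is
$$u_1=\mathrm E[\operatorname{sgn}(f+N)\mid f],\qquad h_t=K*u_{t-1},\qquad u_t=\operatorname{sgn}h_t\quad(t\ge2).$$
In the disk model, $u_1=\operatorname{sgn}f$. The process is increasing in $f$, and it is stationary, isotropic and ergodic. For $t\geq2$, we put
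$$b_t=\|K\|^{-1}\int K(z)\Pr[u_t(0)\ne u_t(z)]\,dz .$$

**Lemma 1.** *Let $Q$ be a disk or a square, and let $u,u':Q\to\{\pm1\}$ satisfy $u'(y)\ge u(x)$ whenever $|x-y|\le\rho$, where $\rho\le1$. If each value of $u$ occupies area at least $c_0>0$, then $\int_Q(u'-u)\ge c\rho^2$, where $c$ depends only on $c_0$ and the size of $Q$.*

*Proof.* The share of $\{u=1\}$ in $B(y,\rho/2)\cap Q$ is continuous in $y\in Q$ and positive somewhere. Where it is positive, $u'=1$ on that set. If it takes a value in $(0,1/2]$, we are done. Otherwise it exceeds $1/2$ everywhere, and $u'=1$ on $Q$. ∎

**Lemma 2.** *Let $u'$ be the limit process after adding a function $g\ge0$ to the noise. Then $u'\ge u$ and $\mathrm E[u'_t(x)-u_t(x)]\le\|g\|_2$ for all $t$ and $x$. Moreover, $\{h_t=0\}$ almost surely has measure zero.*

*Proof.* The first claim follows from monotonicity and (F2). For the second, add $\theta\mathbf 1_{B_{t+1}}$ to the noise. By (F2) and Fubini's theorem, it suffices to show that at most one $\theta$ gives $h_t(0)=0$. Let $u$ and $u'$ belong to $\theta<\theta'$, and suppose $h_t(0)=0$.

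In the disk model, uniform continuity of $f$ gives $u_1'(\cdot+z)\ge u_1$ on $B_{t-1}$ for all small $z$. Hence $u'_{t-1}(\cdot+z)\ge u_{t-1}$ on $B_1$, and Lemma 1 gives $h'_t(0)>0$.

In the power-law model, $h_2'>h_2$ everywhere. Strict inequality passes from round $\tau$ to round $\tau+1$ unless $u'_\tau=u_\tau$ a.e. In that case the disjoint closed sets $\{h_\tau\ge0\}$ and $\{h'_\tau\le0\}$ cover $\mathbb R^d$, so $u_\tau$ is a.e. constant. For $\tau<t$ this contradicts $h_t(0)=0$. ∎

The next lemma reduces our problem to the limit process. Its last part uses the Lyapunov function of Goles and Olivos [20].

**Lemma 3.** *Assume (1) and fix $t\ge2$. Then $\mathrm E[Y_t]\to b_t$, the share of each type after round $t$ tends to $1/2$ in probability, and*
$$\limsup_{n\to\infty}\mathrm E\Big[\sup_{t'\ge t}Y_{t'}\Big]\le Cb_t .$$
*In particular, $b_{t'}\le Cb_t$ for $t'\ge t$.*

*Proof.* Rescale space by $1/r$, so that the vertices have positions $x_v$ and intensity $\lambda=nr^d$. Let $A$ be the adjacency matrix and $K_{vw}=K(x_v-x_w)$. For bounded $Q$,
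$$\mathrm E\max_{\sigma\in[-1,1]^V}\lambda^{-2}\sum_{x_v\in Q}\Big|\sum_{w\neq v}(A_{vw}-K_{vw})\sigma(w)\Big|\to0.\tag{2}$$
This is trivial in the disk model. In the power-law model, the vertices $w$ outside $B_R$ contribute $O(R^{-s})$. For the others, there are $e^{O(\lambda)}$ sign choices for $\sigma$ and for the absolute values. By Hoeffding's inequality, each choice exceeds a fixed positive bound with probability $e^{-\Omega(\lambda^2)}$.

Let $\nu_t=\lambda^{-1}\sum_v\sigma_t(v)\delta_{x_v}$. Condition $k$ vertices to lie at $x_1,\dots,x_k$. By the central limit theorem, their initial neighborhood sums, divided by $\sqrt\lambda$, converge in law to $(f(x_i)+N_i)_i$, with independent copies $N_i$ of $N$. Thus all moments of $\nu_1$ converge to those of $u_1\,dx$. By Skorokhod's theorem, we may assume that $\nu_1\to u_1\,dx$ vaguely, almost surely.

If $\nu_t\to u_t\,dx$ in probability, then $K*\nu_t\to h_{t+1}$ locally uniformly in probability. By (2) and Lemma 2, $\sigma_{t+1}(v)=u_{t+1}(x_v)$ for all but $o(\lambda)$ vertices of any bounded region. Hence $\nu_{t+1}\to u_{t+1}\,dx$. By (2), the number of bichromatic edges at a unit cube, divided by $\lambda^2$, converges as well, and it is bounded in $L^2$. The graph has $(1+o(1))\|K\|\lambda n/2$ edges with high probability, so $\mathrm E[Y_t]\to b_t$. The claim on the shares follows by averaging over large cubes, since $u_t$ is ergodic with mean zero.

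Let $Z(\sigma,\sigma')$ count the ordered adjacent pairs $(v,w)$ with $\sigma(v)\ne\sigma'(w)$. It is symmetric, and $\sigma_{t+1}$ minimizes $Z(\sigma_t,\cdot)$. Hence $Z(\sigma_{t'},\sigma_{t'+1})\le Z(\sigma_t,\sigma_t)$ for all $t'\ge t$. It remains to show that $Z(\sigma,\sigma)\le CZ(\sigma,\sigma')$, up to an error that is independent of $\sigma,\sigma'$ and has expectation $o(\lambda n)$. By (2), we may replace $A$ by $K$. Now multiply
$$\mathbf 1[\sigma(v)\ne\sigma(w)]\le\mathbf 1[\sigma(v)\ne\sigma'(z)]+\mathbf 1[\sigma'(z)\ne\sigma(w)]\tag{3}$$
by $K_{vz}K_{zw}/\lambda$ and sum over $v,w,z$. The law of large numbers and $K\le C\,K*K$ give the claim. ∎

## 3 Complete Segregation in Random Geometric Graphs

This section is devoted to the disk model.

**Theorem 4.** *For every $\varepsilon>0$ there is a $t_0$, depending only on $\varepsilon$, with the following property. If $G\sim\mathcal G(n,r)$ satisfies (1), then for all sufficiently large $n$,*
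$$\mathrm E\Big[\sup_{t\ge t_0}Y_t\Big]\le\varepsilon .$$
*After round $t_0$, each type holds a share of $1/2+o(1)$ of the agents with high probability.*

Define the *energy* and the *dissipation* by
$$e_t=\tfrac12(\pi-|h_t|),\qquad\Delta_t=|h_t|\,\mathbf 1[u_t\ne u_{t-2}],$$
and let $E_t$ and $D_t$ be their expectations. Stationarity gives $E_{t-1}=\frac12\mathrm E[\pi-u_{t-2}h_t]$, so $E_{t-1}-E_t=D_t$. Thus $E_t$ decreases to a limit $E_\infty$, and $\sum_tD_t<\infty$. As in (3), $b_t\le CE_t$. By Lemma 3, it suffices to show that $E_\infty=0$.

We do so in four steps.

1. Where the dissipation is small and a biased copy stays close, the state consists of stripes.
2. Consequently, few points differ from their state two rounds earlier.
3. Therefore, around round $T$, the energy is evenly spread at scale $\sqrt T$.
4. At the same scale, the stripes have a common direction.

If $E_\infty>0$, the last two statements contradict positive association.

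### 3.1 Calm Regions Consist of Stripes

This subsection is deterministic. A *pair* consists of two sequences $u_t\le u'_t$ of $\pm1$-valued functions that both follow the update rule. We write $w_t=u'_t-u_t$, so $h'_t-h_t=K*w_{t-1}$. Almost everywhere,
$$\nabla h_t(x)=\int_{S^1}u_{t-1}(x+\xi)\,\xi\,d\xi,\qquad\text{and hence}\quad|\nabla h_t|\le4.\tag{4}$$

A pair is *$L$-calm* at $(0,0)$ if the following hold on $B_L$ for all $-L\le t\le0$.

- **(C1)** The integral of $w_t+\Delta_t$ is at most $L^{-3}$.
- **(C2)** $u'_t(y)\ge u_t(x)$ whenever $|x-y|\le e^{-\sqrt L}$.

Calmness at other points is defined by translation. A *stripe pattern* is a $\pm1$-valued function of one linear coordinate whose jump lines have mutual distance at least $1$. Constants are included. Stripe patterns are fixed by the update, because a strip of width $1$ with $x$ in its interior covers more than half of $B(x)$.

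Small dissipation does not by itself prevent changes, since $h_t$ may be close to zero on a large set. To handle this, fix a small absolute constant $a>0$, chosen in Lemma 7. Call $z=(x,t)$ *regular* if, on $B(x,a)$, either $|h_t|\ge a$, or $\partial_\xi h_t\ge1$ a.e. for some unit vector $\xi$. Otherwise call $z$ *critical*; then $|h_t(x)|\le5a$. We put $\|z\|=|x|+|t|$ and
$$m(z)=\int_{B(x,1-a)}w_{t-1}\ \le\ \inf_{B(x,a)}(h'_t-h_t).$$

**Lemma 5.**

*(a) If $(x,t)$ is regular, then $\{u_t\ne u_{t-2}\}\cap B(x,a)$ has area at most $C(\int_{B(x,a)}\Delta_t)^{1/2}$.*

*(b) Let $H$ be Lipschitz with $h_t\le H\le h'_t-\gamma$ on an open set $V$, where $\gamma>0$. Then some $v$ with $u_t\le v\le u'_t$ on $V$ satisfies $\gamma|Dv|(V)\le\|\nabla H\|_{L^\infty(V)}\int_Vw_t$. In particular, for some such $v$,*
$$|Dv|(V)\cdot\inf_V(K*w_{t-1})\le4\int_Vw_t.\tag{5}$$

*Proof.* (a) The set $\{|h_t|\le\gamma\}\cap B(x,a)$ has area $O(\gamma)$. The remaining changes have area at most $\gamma^{-1}\int\Delta_t$. Optimize over $\gamma$.

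(b) Let $v$ be $1+2H/\gamma$, truncated to $[-1,1]$. Where $-\gamma<H<0$, we have $w_t=2$. For (5), take $H=h_t$. ∎

The next lemma is the core of the argument.

**Lemma 6.** *Consider pairs indexed by $n$, numbers $L=L_n\to\infty$ and $\varepsilon_n\in(0,1]$, and a set $U$ that is an open disk or the plane. Assume the following.*

- *(C1) and (C2) hold on $B_{L/4}$ for $-L/4\le t\le0$.*
- *Every critical $z$ with $t\le0$ and $\|z\|\le L/8$ satisfies*
$$m(z)\ge\tfrac12\varepsilon_n\exp(-L^{-1/4}\|z\|).\tag{6}$$
- *The functions $w^n_{-1}/\varepsilon_n$ are bounded in $L^1_{\rm loc}(U)$.*

*Then, along a subsequence, the $u_t^n$ have weak limits $u_t$ such that $u_{-1}$ agrees on $U$ with a stripe pattern. Moreover, if $x\in U$ lies on a jump line, then $u_{-2}$ equals $1$ and $-1$ on the two halves into which this line cuts $B(x)$.*

*Proof.* We pass to subsequences freely. Let $u^n_t\to u_t$ weak-$*$ in $L^\infty$. Then $h^n_t\to h_t=K*u_{t-1}$ locally uniformly, and (C1) gives
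$$u_t=u_{t-2}=\operatorname{sgn}h_t\quad\text{a.e. on }\{h_t\ne0\}.\tag{7}$$
By (C1), any functions between $u^n_t$ and $u'^n_t$ also converge weakly to $u_t$.

**The boundaries that influence $U$.** Put $U_{-1}=U$. Suppose that $U_t$ is open and that $w^n_t/\varepsilon_n$ is bounded in $L^1_{\rm loc}(U_t)$. Consider a disk with center $x$, radius at most $a$ and closure in $U_t$.

If $(x,t)$ is regular, then $u^n_t$ jumps at most along a Lipschitz graph in this disk, so its variation there is bounded. If $(x,t)$ is critical, then (5) and (6) give a function between $u^n_t$ and $u'^n_t$ of bounded variation there. With a partition of unity, we obtain functions $u^n_t\le v^n_t\le u'^n_t$ on the plane that are bounded in $BV_{\rm loc}(U_t)$. Hence $u_t$ is $\pm1$-valued and locally BV on $U_t$.

Let $\mu_t$ be the restriction of $|Du_t|/2$ to $U_t$, which measures boundary length. Let $\Gamma_t$ be its support in $U_t$, and put
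$$U_{t-1}=\bigcup_{x\in\Gamma_t}B(x).$$
For $x\in\Gamma_t$ and small $\rho$, applying (5) on $B(x,\rho)$ and using lower semicontinuity gives $\int_{B(x,1-\rho)}w^n_{t-1}=O(\varepsilon_n)$. So the construction continues to all $t\le-1$.

By (7), $h_t=0$ on $\Gamma_t$. Since $(3/4)^2>1/2$, (F1) and the relative isoperimetric inequality give
$$\mu_{t-1}(B(x))\ge2\quad\text{and}\quad\mu_{t-1}(B(x,3/4))\ge c\qquad(x\in\Gamma_t).\tag{8}$$

**No boundary is created.** We claim that $\mu_t\le\mu_{t-2}$. Let $|Dv^n_{t-1}|\to\nu$ on $U_{t-1}$ and $w^n_t/\varepsilon_n\to\omega$ on $U_t$, vaguely. For $\mu_t$-almost every $x$, the following hold.

- (i) $x$ lies on the reduced boundary.
- (ii) The non-atomic part of $\nu$ gives no mass to the circle $\partial B(x)$. This fails for only countably many $x$, because two circles meet in at most two points.
- (iii) $\omega(B(x,\rho))/\mu_t(B(x,\rho))$ stays bounded as $\rho\to0$. This is the differentiation theorem for measures.

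Fix such an $x$ and $\eta>0$. By (i), $\Gamma_t$ approaches $x$ from both tangent directions, so $U_{t-1}$ contains all but at most two points of $\partial B(x)$. Cut out these two points and then finitely many atoms of $\nu$. By (ii), this gives a smooth $\zeta$ with values in $[0,1]$ and compact support in $U_{t-1}$ such that
$$\int_{\partial B(x)}(1-\zeta)\le\eta\quad\text{and}\quad\int_{\partial B(x)}\zeta\,d\nu\le\eta .$$

Let $H^n=K*v^n_{t-1}$. By the formula in (4), the part $(1-\zeta)v^n_{t-1}$ contributes $O(\eta)$ to $\nabla H^n$ near $x$. At a point $y$, the other part contributes $D(\zeta v^n_{t-1})(B(y))$. Its oscillation over $y\in B(x,\rho)$ is bounded by the variation of $\zeta v^n_{t-1}$ on the $\rho$-neighborhood of $\partial B(x)$. This is $O(\eta)$ for small $\rho$ and large $n$. As $H^n\to h_t$ locally uniformly, there is a vector $p$ with
$$\lim_{\rho\to0}\limsup_{n\to\infty}\|\nabla H^n-p\|_{L^\infty(B(x,\rho))}=0,\tag{9}$$
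and $\nabla h_t$ has essential limit $p$ at $x$.

Suppose $p=0$. Since also $h_t(x)=0$, the point $(x,t)$ is critical for all large $n$, and $m(x,t)\ge\varepsilon_n/4$. So one of $u'^n_{t-1}-v^n_{t-1}$ and $v^n_{t-1}-u^n_{t-1}$ has integral at least $\gamma=\varepsilon_n/8$ over $B(x,1-a)$. Accordingly, Lemma 5(b) applies near $x$ to $H^n$ or to $H^n-\gamma$. With (9), it gives $\mu_t(B(x,\rho))=o\big(\omega(\overline{B(x,\rho)})\big)$ as $\rho\to0$, which contradicts (iii).

Hence $p\ne0$, so $h_t\ne0$ a.e. near $x$. By (7), $u_t=u_{t-2}$ near $x$, and (8) shows that $x\in U_{t-2}$. This proves the claim.

**The boundaries are stable.** We claim that all non-negative $\varphi$ and $\chi$ satisfy
$$\iint_{|x-y|<1}\varphi(x)\chi(y)\,d\mu_t(x)\,d\mu_{t-1}(y)\le2\,\|\varphi\|_{L^2(\mu_t)}\|\chi\|_{L^2(\mu_{t-1})}.\tag{10}$$

Suppose not, and approximate on a fine grid. This gives two finite families $I_0,I_1$, each consisting of disjoint open squares $Q_i$ of diameter less than $a$, with closures in $U_t$ and $U_{t-1}$, respectively. It also gives numbers $0<\ell_i<\mu_{t-k}(Q_i)$ for $i\in I_k$ such that the symmetric matrix
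$$M_{ij}=\tfrac12\sqrt{\ell_i\ell_j}\;\mathbf 1[i\sim j]$$
has largest eigenvalue $\vartheta>1$. Here $i\sim j$ means that the squares belong to different families and that all distances between them are less than $1$. After restricting to a connected component, the eigenvector $\psi$ is positive.

For $\tau\le t$, let $I(\tau)$ be $I_0$ if $t-\tau$ is even and $I_1$ otherwise. Put
$$\Psi_\tau=\sum_{i\in I(\tau)}\psi_i\,\ell_i^{-1/2}\int_{Q_i}w^n_\tau .$$
Then $\Psi_t\le C\varepsilon_n$. Call $\tau$ *valid* if $|Dv|(Q_i)\ge2\ell_i$ for all $i\in I(\tau)$ and all $v$ between $u^n_\tau$ and $u'^n_\tau$. For valid $\tau$, (5) gives
$$\int_{Q_i}w^n_\tau\ \ge\ \frac{\ell_i}2\inf_{Q_i}K*w^n_{\tau-1}\ \ge\ \frac{\ell_i}2\sum_{j\sim i}\int_{Q_j}w^n_{\tau-1},$$
and therefore $\Psi_\tau\ge\vartheta\Psi_{\tau-1}$.

Suppose that $\tau\ge-L/10$ and that all times in $[\tau,t]$ are valid. Then the center $x_i$ of $Q_i$ satisfies $m(x_i,\tau)\le C\varepsilon_n\vartheta^{\tau}$ for $i\in I(\tau)$. There is a constant $\tau_0$ such that this violates (6) whenever $\tau\le\tau_0$ and $n$ is large. In that case $(x_i,\tau)$ is regular, and Lemma 5(a) yields
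$$\|u^n_\tau-u^n_{\tau-2}\|_{L^1(Q_i)}\le CL^{-3/2}.\tag{11}$$

Since no boundary is created, for each $\tau\in[\tau_0-1,t]$ and $i\in I(\tau)$ there is a smooth vector field $X$, supported in $Q_i$, with $|X|\le1$ and $\int u_\tau\operatorname{div}X>2\ell_i$. Hence these finitely many times are valid for large $n$. The errors in (11) add up to $O(L^{-1/2})$. So, by downward induction, the fields chosen for $\tau_0$ and $\tau_0-1$ show that all earlier times $\tau\ge-L/10$ are valid too.

These fields also show that both values of $u_\tau^n$ occupy area at least $c$ in $Q_i$. For $\tau=-\lfloor L/10\rfloor$, Lemma 1 and (C2) now give
$$ce^{-2\sqrt L}\le\Psi_\tau\le C\vartheta^{-L/10}.$$
This is false for large $L$, which proves (10).

**Stable boundaries are straight.** For $x\in\Gamma_t$, apply (10) to indicators of compact subsets of $B(x,1/4)\cap U_t$ and of $B(x,3/4)$. With (8), this gives $\mu_t(B(x,1/4))\le C$. Let $\mu^0$ and $\mu^1$ be the increasing limits of $\mu_t$ along even and odd $t\to-\infty$. They give bounded mass to unit disks and satisfy (10). Taking $\chi=\varphi$ and expanding the square yields
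$$\sum_{k=0,1}\int\varphi(x)^2\big(\mu^{1-k}(B(x))-2\big)\,d\mu^k(x)\le\iint_{|x-y|<1}(\varphi(x)-\varphi(y))^2\,d\mu^0\,d\mu^1 .$$
Let $\varphi$ be $2-\log|x|/\log R$, truncated to $[0,1]$. The right side is $O(1/\log R)$, and the integrands on the left are non-negative by (8). Letting $R\to\infty$ gives $\mu_{t-1}(B(x))=2$ for $\mu_t$-a.e. $x$. By lower semicontinuity in $x$, this holds for every $x\in\Gamma_t$.

By (F1), $u_{t-1}$ splits $B(x)$ into two half-disks for every $x\in\Gamma_t$. In particular, $\Gamma_t\subset\Gamma_{t-1}$. Thus $\Gamma=\bigcup_t\Gamma_t$ meets $B(x)$ in exactly a diameter for every $x\in\Gamma$. It is therefore a union of full lines at mutual distance at least $1$. Both assertions follow. ∎

**Lemma 7.** *If $a$ is small enough, the following hold.*

*(a) For large $L$, in a pair that is $L$-calm at $(0,0)$, every $z$ with $t\le0$ and $\|z\|\le L/2$ is regular.*

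*(b) Every sequence of $L_n$-calm pairs with $L_n\to\infty$ has a subsequence along which $u_{-1}$, $u_0$ and $u_1$ converge in $L^1_{\rm loc}$ to the same stripe pattern.*

*Proof.* (a) Suppose there are counterexamples with $L\to\infty$. Start at the critical point $z$. As long as possible, move to a critical point $z'$ that is not later in time and satisfies
$$\|z'-z\|\le L/8\quad\text{and}\quad m(z')<\tfrac12m(z)\exp(-L^{-1/4}\|z'-z\|).$$
By Lemma 1 and calmness, critical points in this range have $ce^{-2\sqrt L}\le m\le1$. So the walk stops after total distance $O(L^{3/4})$. Translate its endpoint to $(0,0)$, and apply Lemma 6 with $\varepsilon_n=m(0,0)$ and $U=B_{1-a}$.

In the limit, $|h_0(0)|\le5a$. If the nearest jump line of $u_{-1}$ has distance $\rho$ from the origin, then a single stripe covers area at least $\pi/2+c\min(\rho,1/2)-Ca$ of $U$. Hence $\rho=O(a)$. Rotate so that this line is horizontal and $u_{-2}=1$ directly above it. By Lemma 6, up to area $O(a)$, we have $u_{-2}(y)=\operatorname{sgn}y_2$ on the $1$-neighborhood $\Omega$ of $[-1,1]\times\{0\}$.

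Let $|y|=1$ and $0<y_2<1$. At height $\theta\in(0,1)$, the set $\Omega$ extends at least $1-|y_1|+\sqrt{1-\theta^2}$ to either side of $y_1$. For $\theta\le y_2$, it therefore contains the whole slice of $B(y)$. For $\theta>y_2$, the common slice is longer than $2\sqrt{1-\theta^2}$. So the upper half of $\Omega$ covers area more than $2\int_0^1\sqrt{1-\theta^2}\,d\theta=\pi/2$ of $B(y)$.

Consequently, for small $a$, we have $h_{-1}\ge c$ on the $a$-neighborhood of the arcs
$$\{|y|=1,\ y_2>0,\ 0.1\le|y_1|\le0.9\},$$
and $h_{-1}\le-c$ on its mirror image. For large $n$, the function $u^n_{-1}$ has the corresponding signs there. By (4), $\partial_2h^n_0\ge2\cdot1.6-2\cdot0.4>1$ a.e. on $B_a$. Thus $(0,0)$ is regular, a contradiction.

(b) By (a), condition (6) is void. Apply Lemma 6 with $\varepsilon_n=1$ and $U=\mathbb R^2$. The limit of $u^n_{-1}$ is $\pm1$-valued, so the convergence is strong. Its convolution with $K$ has the same sign and vanishes only on the jump lines. Hence the next two rounds have the same limit. ∎

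### 3.2 Stripes Yield Few Changes

We return to the limit process. Let $F_t=\Pr[u_t(0)\ne u_{t-2}(0)]$. For large $t$, pair $u$ with the process started from $f+t^{-3}$, and let $q_t$ be the probability that this pair is not $\lceil\log^3t\rceil$-calm at $(0,t)$.

**Lemma 8.** *$\sum_{t\le T}(F_t+q_t)=o(\sqrt T)$.*

*Proof.* Let $L=\lceil\log^3t\rceil$. Up to round $t$, the state at $x$ depends only on the noise in $B(x,t)$. So Lemma 2 gives $\mathrm E[w_\tau(x)]\le t^{-2}$ for $\tau\le t$.

By monotonicity, (C2) holds if $f$ varies by at most $t^{-3}$ over distance $e^{-\sqrt L}$ within $B_{2t}$. The increments of $f$ have variance $O(|x-y|)$, so its $\frac13$-Hölder norm on a unit disk has finite mean. Markov's inequality yields
$$q_t\le CL^5\sum_{\tau=t-L}^t(D_\tau+t^{-2})+Ct^5e^{-\sqrt L/3}.$$
Hence $\sum_{t\le T}q_t=O(\log^{18}T)$. By Lemmas 7(a) and 5(a), $F_t\le C\sqrt{D_t}+q_t$. Finally, $\sum_tD_t<\infty$ implies $\sum_{t\le T}\sqrt{D_t}=o(\sqrt T)$. ∎

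For the rest of this section, let $T\to\infty$ and $R=\sqrt T$. By Lemma 8, we can choose $t\in[T/2,T]$ with
$$F_{t+1}+q_t=o(1/R).\tag{12}$$
We write $\langle\cdot\rangle_\rho$ for convolution with the Gaussian density of covariance $\rho^2I$.

### 3.3 Few Changes Yield Evenly Spread Energy

Let $J_\tau(x,z)=\frac12(1-u_\tau(x)u_{\tau-1}(x+z))$, so that $e_\tau(x)=\int_{B_1}J_\tau(x,z)\,dz$.

**Lemma 9.** *$\langle e_t\rangle_R(0)\to E_\infty$ in $L^1$.*

*Proof.* Let $\chi$ be the Gaussian density of scale $R$, and put
$$\tilde e_\tau=\int\!\!\int_{B_1}\chi(x+z/2)J_\tau(x,z)\,dz\,dx=\langle e_\tau\rangle_R(0)+O(1/R).$$
Exchanging the two endpoints in $\tilde e_{\tau-1}$ gives
$$\tilde e_{\tau-1}-\tilde e_\tau=\tfrac12\int\!\!\int_{B_1}\chi(x+z/2)\,(u_\tau-u_{\tau-2})(x)\,u_{\tau-1}(x+z)\,dz\,dx .$$
Replacing $\chi(x+z/2)$ by $\chi(x)$ turns this into $\int\chi\Delta_\tau$, with an error of expected size at most $CF_\tau/R$. For fixed $\tau$, summation and Lemma 8 give $\mathrm E|\tilde e_t-\tilde e_\tau|\le E_\tau-E_\infty+o(1)$. Moreover, $\tilde e_\tau\to E_\tau$ in $L^1$, since $e_\tau$ has finite range of dependence. Now let $\tau\to\infty$. ∎

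### 3.4 Distant Stripes Are Parallel

We use the following analogue of the Irving–Kirkwood stress tensor:
$$S(x)=(e_t+e_{t+1})(x)\,I-\int_{S^1}\int_0^1J_t(x-\rho\xi,\xi)\;\xi\xi^{\mathsf T}\,d\rho\,d\xi .$$

**Lemma 10.** *The two eigenvalues of $\langle S\rangle_R(0)$ converge in probability to $0$ and $E_\infty$.*

*Proof.* By (4), the divergence of the double integral is
$$\int_{S^1}\big(J_t(x,\xi)-J_t(x-\xi,\xi)\big)\,\xi\,d\xi=-\tfrac12\big(u_t\nabla h_t+u_{t-1}\nabla h_{t+1}\big).$$
Since $\nabla e_\tau=-\frac12u_\tau\nabla h_\tau$, we get $\operatorname{div}S=-\frac12(u_{t+1}-u_{t-1})\nabla h_{t+1}$. Hence $\mathrm E|\operatorname{div}S|\le4F_{t+1}$.

Let $A_1,A_2$ be the rows of $\langle S\rangle_\rho$. The heat equation and integration by parts under the expectation give
$$\frac{d}{d(\rho^2)}\mathrm E\det\langle S\rangle_\rho=-\sum_{k=1,2}\mathrm E\det\partial_k\langle S\rangle_\rho=\mathrm E[\operatorname{curl}A_1\operatorname{div}A_2-\operatorname{div}A_1\operatorname{curl}A_2].$$
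As $S$ is bounded, the curls are $O(1/\rho)$. For fixed $\ell$, integrating and using (12) yields
$$|\mathrm E\det\langle S\rangle_R-\mathrm E\det\langle S\rangle_\ell|\le CRF_{t+1}\to0.\tag{13}$$

Suppose for a moment that $u_{t-1}=u_t=u_{t+1}$ is a stripe pattern with unit normal $\xi_0$. Let $\varphi$ be the convolution of its boundary length measure with the Gaussian of scale $\ell$. Then $\langle J_t(\cdot,z)\rangle_\ell=\varphi|\xi_0\cdot z|+O(1/\ell)$ for $|z|\le1$. We have
$$\int_{B_1}|\xi_0\cdot z|\,dz=\tfrac43\quad\text{and}\quad\int_{S^1}|\xi_0\cdot\xi|\,\xi\xi^{\mathsf T}d\xi=\tfrac43(I+\xi_0\xi_0^{\mathsf T}),$$
and therefore
$$\langle S\rangle_\ell=\langle e_t\rangle_\ell\,(I-\xi_0\xi_0^{\mathsf T})+O(1/\ell).\tag{14}$$

By Lemma 7(b) and (12), the limit process satisfies (14) at any given point, for some $\xi_0$, with probability $1-o(1)$. Since $\ell$ is arbitrary, (13) gives $\mathrm E\det\langle S\rangle_R\to0$.

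Moreover, $\langle\cdot\rangle_R$ is an average of translates of $\langle\cdot\rangle_\ell$. So, up to an error that vanishes in $L^1$, the matrix $\langle S\rangle_R$ is positive semidefinite with trace $\langle e_t\rangle_R$. Its determinant thus tends to $0$ in probability, and its trace tends to $E_\infty$ by Lemma 9. ∎

### 3.5 Proof of Theorem 4

Let $\chi_\tau=(1+u_\tau)/2$, and define
$$X=\int_{S^1}\big\langle\chi_t\,\chi_{t-1}(\cdot+\xi)\big\rangle_R(0)\;\xi\xi^{\mathsf T}d\xi .$$
We have $J_t(x,\xi)=\chi_t(x)+\chi_{t-1}(x+\xi)-2\chi_t(x)\chi_{t-1}(x+\xi)$, and a unit shift changes $\langle\cdot\rangle_R$ by $O(1/R)$. Hence $\langle S\rangle_R(0)$ equals $2X$ plus a multiple of $I$, up to $O(1/R)$. Let $X_\infty$ be a subsequential limit in law of $X$. By Lemma 10, its eigenvalues almost surely differ by $E_\infty/2$.

For every unit vector $\xi$, the variable $\xi^{\mathsf T}X\xi$ is increasing in $f$, and its law does not depend on $\xi$. The covariance $K*K$ of $f$ is non-negative, so these variables are associated by (F3). To apply (F3), approximate $f$ by its values on fine finite grids. The resulting processes converge because the zero sets of $f$ and of the $h_\tau$ are null. Association passes to limits in law.

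Let $x^*$ be the maximum of the support of $\xi^{\mathsf T}X_\infty\xi$, and let $\eta>0$. By association, with positive probability $\xi^{\mathsf T}X_\infty\xi\in(x^*-\eta,x^*]$ holds simultaneously for the three directions $0$, $\pi/4$ and $\pi/2$. On this event, $X_\infty=x^*I+O(\eta)$, so $E_\infty=O(\eta)$.

Thus $E_\infty=0$ and $b_t\to0$. The theorem follows from Lemma 3. ∎

## 4 The Speed of Segregation in the Presence of Long Edges

We now turn to the power-law model. By Lemma 3, under (1), $b_t$ is the limiting expected fraction of bichromatic edges after round $t$, and $Cb_t$ bounds it in all later rounds.

**Theorem 11.** *In the power-law model with $d\ge1$ and $0<s<2$, all $t\ge2$ satisfy*
$$b_t\le C\cdot\begin{cases}(\log t/t)^{s/(1+s)}&\text{if }s<1,\\ \log^2t/\sqrt t&\text{if }s=1,\\ (\log t/t)^{1-s/2}&\text{if }s>1.\end{cases}$$
*For $s\le1$ the exponent is optimal: if $\beta>s/(1+s)$, then $b_t>t^{-\beta}$ for infinitely many $t$.*

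We measure the gap between two ordered copies in a weighted metric. In each round, the weight costs a small factor, while the boundary in a ball $B_L$ gains a factor. Since the gap stays bounded, there cannot be much boundary.

Let $\alpha=d+s$ and let $L$ be large. Put $\Lambda=L^{1-s}$, $\log L$ or $1$ for $s<1$, $s=1$ or $s>1$, respectively, and define
$$\kappa=\Lambda/L^2\ge L^{-1-s},\qquad\psi(x)=(1+|x|^2/L^2)^{-\alpha/2}.$$

### 4.1 Long Boundaries Widen the Gap

We start with a flatness estimate, whose first step is in the spirit of [14].

**Lemma 12.** *Let $v:\mathbb R^d\to\{\pm1\}$ be locally BV with $|K*v(0)|\le L^{-s}$. Let $\xi$ be a unit vector, $\mu=|Dv|-\xi\cdot Dv$ and $X=\int_{B_L}K\,d\mu$. Then*
$$\int K(z)\,|v(z)-\operatorname{sgn}(\xi\cdot z)|\,dz\le C\big(\sqrt{\Lambda X}+L^{-s}\big).$$

*Proof.* Let $\xi$ be the last coordinate direction, $Q_\rho=(-\rho,\rho)^d$ and $\epsilon_\rho^2=\rho^{1-d}\mu(Q_\rho)$. We first find $c_\rho\in[-\rho,\rho]$ with
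$$\int_{Q_\rho}|v-\operatorname{sgn}(z_d-c_\rho)|\le C\rho^d\epsilon_\rho.\tag{15}$$
By scaling, let $\rho=1$. We may assume that $\epsilon_1$ is small. Then $|Dv|(Q_1)=\mu(Q_1)+\xi\cdot Dv(Q_1)\le C$. By Cauchy–Schwarz, the horizontal variation is at most $(2|Dv|(Q_1)\mu(Q_1))^{1/2}\le C\epsilon_1$. The negative vertical variation is at most $\epsilon_1^2$.

By Poincaré's inequality on horizontal slices, there is a vertical line whose profile approximates $v$ within $C\epsilon_1$ in $L^1(Q_1)$ and has negative variation less than $2$. This profile is monotone, which proves (15).

Consider dyadic $\rho$ between a large constant $\rho_0$ and $L/\sqrt d$. We may assume that $X$ is small, since the left side of the claim is bounded. Then $|K*v(0)|\le L^{-s}$ forces $c_*=c_{\rho_0}$ to satisfy $|c_*|\le\rho_0/2$.

Let $\rho_1$ be the first scale with $|c_\rho|>3\rho/4$, or the last scale if there is none. For $\rho<\rho_1$, comparing two instances of (15) on $Q_\rho$ gives $|c_{2\rho}-c_\rho|\le C\rho\epsilon_{2\rho}$. Therefore
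$$\int K|v-\operatorname{sgn}(z_d-c_*)|\le C\sum_{\rho\le\rho_1}\rho^{-s}\Big(\epsilon_\rho+\frac{|c_\rho-c_*|}\rho\Big)+C\rho_1^{-s}\le C\sum_\rho\rho^{-s}\epsilon_\rho+CL^{-s}.$$
Here we used that $\rho_1^{-s}$ is either $O(L^{-s})$ or dominated by the last summand.

We have $\sum\rho^{1-s}\le C\Lambda$ and $\sum\rho^{-\alpha}\mu(Q_\rho)\le CX$. By Cauchy–Schwarz, the right side above is $O(\sqrt{\Lambda X}+L^{-s})$. Using $|K*v(0)|\le L^{-s}$ again, $|c_*|$ obeys the same bound, so we may replace $c_*$ by $0$. ∎

**Lemma 13.** *Let $v:\mathbb R^d\to\{\pm1\}$ be locally BV, and let $x$ satisfy $|K*v(x)|\le L^{-s}$. Then*
$$\int K(x-y)\psi(y)\,d|Dv|(y)\ \ge\ \frac{1+cL^{-\alpha}|Dv|(B_L)}{1+C\kappa}\;\psi(x)\,|\nabla K*v(x)| .$$

*Proof.* Write $\nabla K*v(x)=G\xi$ with $G\geq0$ and $|\xi|=1$. Define $\mu$ and $X$ as in Lemma 12, centered at $x$. Let $W(y)=K(x-y)\psi(y)/\psi(x)$ and $I=\int W\,d|Dv|$, which we may assume to be finite. Integration by parts gives
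$$I-G=\int W\,d\mu-\int v\;\partial_\xi\big(W-K(x-\cdot)\big).$$

We have $W\ge cK(x-\cdot)$ on $B(x,L)$ and $W\ge cL^{-\alpha}$ on $B_L$. Also, $\mu(B_L)\ge|Dv|(B_L)-CL^{d-1}$. So the first integral is at least $cX+cL^{-\alpha}|Dv|(B_L)-C\kappa$.

In the second integral, the region outside $B(x,L)$ contributes $O(L^{-1-s})$. Indeed, derivatives cost a factor $C/L$ there, $K\le CL^{-\alpha}\psi$ outside $B_L$, and $\psi*\psi\le CL^d\psi$.

Inside $B(x,L)$, write $z=y-x$ and $\psi(y)/\psi(x)=1+p\cdot z+q(z)$, where $|p|\le C/L$, $q(0)=0$ and $|\nabla q|\le C|z|/L^2$. The term with $q$ contributes $O(\kappa)$. The function $\partial_\xi(K(z)\,p\cdot z)$ is even and $O(K/L)$, so its integral against $\operatorname{sgn}(\xi\cdot z)$ vanishes. By Lemma 12, it contributes $O(\sqrt{\kappa X}+\kappa)$.

Absorbing $\sqrt{\kappa X}$, we obtain $I\ge G+cL^{-\alpha}|Dv|(B_L)-C\kappa$. Finally, $G\le C$, and $I\ge c$ because both values of $v$ occupy volume at least $c$ in a ball of constant radius around $x$. This gives the multiplicative form. ∎

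Let $\operatorname{dist}_\psi$ be the path metric with length element $|dx|/\psi(x)$. For two copies $u\le u'$ of the limit process and $t\ge2$, define
$$\gamma_t=\operatorname{dist}_\psi(\{h_t>0\},\{h'_t\le0\}),\qquad p_t=\inf_v|Dv|(B_L),$$
where $v$ ranges over the $\pm1$-valued functions between $u_t$ and $u'_t$.

**Lemma 14.** *We have $\gamma_{t+1}\ge\gamma_t(1+cL^{-\alpha}p_t)/(1+C\kappa)$. If $p_t\ge1$, then $\gamma_t\le C\int_{B_L}(u'_t-u_t)$.*

*Proof.* If $\{h_t>0\}$ is empty, both claims are trivial. Otherwise, fix a finite $0<\gamma\le\gamma_t$. For $0<\theta<\gamma$, let $v_\theta=\operatorname{sgn}(\theta-\operatorname{dist}_\psi(\cdot,\{h_t>0\}))$. These functions increase with $\theta$ and lie between $u_t$ and $u'_t$. By the coarea formula, every $\varphi\ge0$ satisfies
$$\int\varphi\,(v_{\theta_2}-v_{\theta_1})\ge\int_{\theta_1}^{\theta_2}\!\!\int\varphi\psi\,d|Dv_\theta|\,d\theta.\tag{16}$$
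Taking $\varphi=\mathbf 1_{B_L}$ proves the second claim.

Suppose that a path of $\psi$-length $\ell<\gamma(1+cL^{-\alpha}p_t)/(1+C\kappa)$ leads from $\{h_{t+1}>0\}$ to $\{h'_{t+1}\le0\}$. Parametrize it as $x(\theta)$, $0\le\theta\le\gamma$, with constant $\psi$-speed. The function $H(\theta)=K*v_\theta(x(\theta))$ satisfies $H(0+)>0\ge H(\gamma-)$.

On the other hand, $H$ is the sum of a non-decreasing function and a Lipschitz function. By (16), and since $\log K$ is Lipschitz, almost every $\theta$ satisfies
$$H'(\theta)\ge\int K(x(\theta)-y)\psi(y)\,d|Dv_\theta|(y)-\frac\ell\gamma\,\psi(x(\theta))\,|\nabla K*v_\theta(x(\theta))| .$$
By Lemma 13, this is non-negative where $|H|\le L^{-s}$. So the truncation of $H$ to $[-L^{-s},L^{-s}]$ is non-decreasing, a contradiction. ∎

### 4.2 Monochrome Balls Shrink Slowly

The following lemma is needed for the optimality of the exponent.

**Lemma 15.** *Let $s\le1$ and $0<\epsilon<1$, and let $u_t=1$ on $B_\rho$, where $\rho\ge\rho_0(\epsilon)$. Then $u_{t+1}=1$ on the concentric ball of radius $\rho-C\rho^{-s}\log\rho$. If, in addition, $\{u_t=-1\}\cap B_{3\rho}$ has volume at most $c\rho^{d(1-\epsilon)}$, then $u_{t+1}=1$ on the concentric ball of radius $\rho+\rho^{-s}$. The same holds with the types exchanged.*

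*Proof.* We have $h_{t+1}\ge K*(2\cdot\mathbf 1_{B_\rho}-1)$, and the right side is radially decreasing. Let $|x|=\rho+y$ with $|y|\le1$. Within distance $\ell\in[1,\rho]$ of $x$, the ball differs from its tangent half-space by volume $O(\ell^{d+1}/\rho)$. Summing over dyadic $\ell$, the right side equals $-\Theta(1)\,y-O(\rho^{-s}\log\rho)$ at $x$. This proves the first claim.

Under the additional assumption, $u_t=1$ on a part of $B(x,\rho^{1-\epsilon})\setminus B_\rho$ of volume $\Omega(\rho^{d(1-\epsilon)})$. This adds $\Omega(\rho^{-s(1-\epsilon)})$ to $h_{t+1}(x)$, which proves the second claim. ∎

### 4.3 Proof of Theorem 11

**The upper bound.** Let $T$ be large and $L\le T$. Obtain $u'$ by adding $T^{-d-2}\mathbf 1_{B_1}$ to the noise. By Lemma 2 and Gaussian concentration, with probability $1-O(1/T)$ we have
$$\int_{B_L}(u'_t-u_t)\le1\ \text{ for all }t\le T\qquad\text{and}\qquad\sup_{B_1}f^2\le C\log T .$$
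We work on this event. There $u_1'-u_1\ge T^{-C}$ on $B_1$, so $h'_2-h_2\ge T^{-C}K$. Since $h_2'$ is Lipschitz and $K\ge cL^{-\alpha}\psi$, it follows that $\gamma_2\ge T^{-C}$.

Let $P_t=\min(L^{-\alpha}p_t,1)\,\mathbf 1[p_t\ge1]$. At the last time $t\le T$ with $p_t\ge1$, if there is one, Lemma 14 gives $\gamma_t\le C$. Multiplying its growth factors up to that time yields
$$\sum_{t=2}^TP_t\le C(\kappa T+\log T).\tag{17}$$

Define
$$\mathcal E(v)=\int_{B_{L/2}}\int_{B_{L/2}}K(z)\,|v(x+z)-v(x)|\,dx\,dz .$$
Then $\mathcal E(v)\le C\min(\Lambda|Dv|(B_L),L^d)$. Also, $\mathcal E(u_t)\le\mathcal E(v)+C$ for every $v$ between $u_t$ and $u'_t$. Hence $\mathcal E(u_t)\le C\Lambda(1+L^\alpha P_t)$.

We have $b_t\le CL^{-d}\,\mathrm E[\mathcal E(u_t)]+CL^{-s}$. Averaging over $t\le T$ and using (17) and Lemma 3, we obtain
$$b_T\le C\Lambda L^s\Big(\frac\Lambda{L^2}+\frac{\log T}T\Big).$$
Now choose $L=(T/\log T)^{1/(1+s)}$ for $s<1$, $L=\sqrt T$ for $s=1$, and $L=\sqrt{T/\log T}$ for $s>1$.

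**Optimality.** Let $s\le1$, and suppose that $b_t\le t^{-\beta}$ for all large $t$, where $\beta>s/(1+s)$. Choose $\epsilon\in(0,1)$ with $(s+d\epsilon)/(1+s)<\beta$, and let $\rho_0\geq1$ be as in Lemma 15. Call $t$ *good* if both of the following hold.

- $h_{t+1}$ has no zero in $B_{2\rho_0}$.
- For every dyadic $1\le\rho\le8t^{1/(1+s)}$, the minority type of $u_t$ in $B_\rho$ has volume at most $c'\rho^{d(1-\epsilon)}$, where $c'$ is a small constant.

A zero of $h_{t+1}$ forces $\|K\|-u_th_{t+1}\ge c$ on a ball of constant radius, so the first condition fails with probability $O(b_t)$. Since $K\ge c\rho^{-\alpha}$ on $B_{2\rho}$, the expected minority volume in $B_\rho$ is $O(\rho^{d+s}b_t)$. Thus $t$ is bad with probability $O(t^{-2\eta})$ for some $\eta\in(0,1)$. Consequently, $\sum_{t\text{ bad}}t^{\eta-1}$ has finite expectation, and almost surely only $O(T^{1-\eta})$ times up to $T$ are bad.

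Let $\rho_t$ be the largest radius such that $u_t$ is constant on $B_{\rho_t}$, and put $V_t=\min(\rho_t^{1+s},t)$. By Lemma 15, we always have $V_{t+1}\ge V_t-C\log t$. At good times, $V_{t+1}\ge V_t+1$. This follows from the first condition if $V_t<\rho_0^{1+s}$, and from Lemma 15 otherwise.

Hence $\rho_t\to\infty$ almost surely. By Lemma 15, the type on these balls is eventually constant. This final type is a translation-invariant function of the noise, so it is deterministic by ergodicity. This contradicts the symmetry between the two types. ∎

## 5 Erdős–Rényi Graphs

Without geometry, a bounded number of rounds has no effect on the expected fraction of monochrome edges, as long as the graph is sparse enough.

**Theorem 16.** *Fix $t$, and let $G\sim\mathcal G(n,p)$ have expected degree $\bar\delta\ge1$ with $\bar\delta^{2t}=o(n)$. Then $\mathrm E[Y_t]=1/2+o(1)$.*

*Proof.* Treat the initial types as the coins of round $0$. The type $\sigma_t(v)$ is an odd function of the coins. It uses the round-$\tau$ coin of a vertex only if a walk of length exactly $t-\tau$ leads from $v$ to that vertex. So the endpoints of an edge have independent fair types unless an even walk of length at most $2t$ joins them.

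Such a walk, together with the edge, contains an odd cycle. It therefore spans a connected graph with $k\le2t+1$ vertices and at least $k$ edges. Given the edge, the expected number of these graphs is
$$O\Big(\sum_{k\le2t+1}n^{k-2}p^{k-1}\Big)=O(\bar\delta^{2t}/n)=o(1).$$
Since the number of edges is concentrated, the claim follows. ∎
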